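# The Jones index as a thermodynamical cost: Landauer's principle for extreme channels of infinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longo attached to a quantum channel of index $d^2$ the free energy $-kT\log d$, by a modular definition that involves no physical process. We study the cost of actually carrying out a channel on an infinite factor, as a limit of unitary processes with thermal reservoirs. We assume that the channel is extreme in Arveson's sense and weakly inner; the latter condition is necessary, and is automatic for injective factors. For every faithful input of finite free energy, we compute the least mean work as an infimum over the conditional expectations of the minimal dilation. Any prescribed injective type $III_1$ reservoir achieves it. If the channel is also irreducible and of finite index, and the energy change given by Longo's physical Hamiltonian is finite, the least heat is exactly $kT\log d$. The value $\frac12kT\log2$ occurs. For a weakly inner endomorphism with finite final free energy on a dense set of inputs, the least worst-case dissipated work is $kT$ times the logarithm of the Jones index.

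## 1 Introduction

Landauer's principle [La] has two parts. Every process that performs a given irreversible operation releases at least a certain amount of heat, and suitable processes release no more.

Longo [L18] proposed a version of the principle for infinite systems. He associates with a channel $\alpha$ between factors a bimodule, of dimension $d$, and a canonical *physical Hamiltonian* on it. The resulting incremental free energy is $F_\alpha=-kT\log d$. By Jones' theorem [Jo], $-F_\alpha$ is either zero or at least $\frac12kT\log2$.

That derivation contains no reservoir and no process. It therefore leaves open whether $kT\log d$ has to be paid, and whether paying it is enough. Longo himself asks how his formula relates to the dynamical treatment of Jakšić and Pillet [L18, Section 5]. Here we answer both questions for extreme channels.

### 1.1 Work, heat and index

The system is an infinite factor $M$ with separable predual, with a faithful normal equilibrium state $\varphi$ at inverse temperature $\beta=1/kT$. An *input* is a faithful normal state $\omega$ of finite free energy, that is $S(\omega\|\varphi)<\infty$.

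A *channel* is a normal unital completely positive map $\alpha:M\to M$, possibly of infinite index. It has a minimal dilation $\alpha=v^*\rho(\cdot)v$, with $\rho$ an endomorphism and $v\in M$ an isometry. We put $\omega_v=\omega(v^*\cdot v)$.

A single unitary coupling to a reservoir cannot create a superselection charge. We therefore consider *protocols*: nets of such couplings whose effect on each observable tends to $\alpha$. A protocol can exist only if $\alpha$ is *weakly inner*, which is always the case when $M$ is injective.

Our lower bounds concern channels that are *extreme* among unital completely positive maps $M\to B(L^2(M))$. Every endomorphism is extreme. So is the generic channel with a given finite index dilation (Proposition 2.3).

For a weakly inner extreme channel we prove the following.

**Work.** The least mean work on the input $\omega$ is
$$W_{\min}(\alpha,\omega)=kT\Big(\inf_\Psi S(\omega_v\|\varphi\Psi)-S(\omega\|\varphi)\Big),$$
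where $\Psi$ runs over the faithful normal left inverses of $\rho$. The lower bound holds for all reservoirs. Each $\Psi$ is realised by one protocol, for all inputs at once, using any prescribed injective type $III_1$ reservoir (Theorems 3.1 and 3.2).

**Dissipation.** Let $\alpha=\rho$ be an endomorphism whose final free energy is finite on a dense set of inputs. The least worst-case excess of work over free energy gain is
$$kT\log\,[M:\rho(M)]$$
(Theorem 3.4). No normalisation of the energy enters this statement.

**Heat.** Let $\rho$ be irreducible of finite index $d^2$, and measure energy by Longo's physical Hamiltonian. On every input with finite energy change, the least heat is
$$Q_{\min}=kT\log d=-F_\alpha .$$
Theorem 3.5 gives the exact value in the reducible case too. In Section 3.4 we show that $\frac12kT\log2$ is attained, and that extremality cannot be dropped.

### 1.2 Physical and mathematical background

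Our notion of work is that of Pusz and Woronowicz [PW]. For a finite level system and a transition between two given states, Landauer's bound and its saturation were established in [RW, JP].

Implementing a whole channel is more demanding [BM]. The closest precedent of our results is due to Aksak and Turgut [AT]. They determined the possible heat transfers for extremal operations on matrix algebras, where $d$ is the number of Kraus operators. The many-copy problem for matrix algebras is treated in [FBB]. These works rely on Kraus operators and von Neumann entropies, which are unavailable for a sector of a type $III$ factor.

The relation between index and entropy goes back to Pimsner and Popa [PP]; see [GJL] for the index as a maximal relative entropy. What we add is that this quantity is the optimum over physical processes.

Saturation rests on an approximate innerness statement, Theorem 2.5. Results of this kind are due to Masuda and Tomatsu [MT], for finite index endomorphisms of injective factors, and to Marrakchi [Ma, Theorem F], for weakly inner automorphisms. We need neither injectivity nor finite index. Our proof follows the strategy of Haagerup [H89, H16], together with an averaging over the modular flow as in [Ma]. The recent order version of the Connes–Størmer theorem [LLSW] concerns the related problem of conjugating one given state to another.

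## 2 Modular intertwiners and completely positive maps

### 2.1 Relative entropy

For a normal positive functional $\psi$ on a von Neumann algebra $N$, let $\psi^{1/2}\in L^2(N)_+$ be its vector representative. Recall that $\|\psi^{1/2}-\chi^{1/2}\|^2\le\|\psi-\chi\|$.

If $\omega$ is a normal state with support $e$, then $N\omega^{1/2}$ is a core for $\Delta_{\psi,\omega}^{1/2}$ on $L^2(N)e$, and $\Delta^{1/2}_{\psi,\omega}x\omega^{1/2}=\psi^{1/2}xe$. Araki's relative entropy is
$$S(\omega\|\psi)=-(\omega^{1/2},\log\Delta_{\psi,\omega}\,\omega^{1/2}),$$
and it is $+\infty$ unless $e$ is dominated by the support of $\psi$. We do not require $\psi$ to be normalised. We use the following properties [OP].

* **(S1)** $S$ decreases under restriction to subalgebras, and it decreases when $\psi$ increases. It is unchanged if both arguments are tensored with the same state.
* **(S2)** $S$ is defined on any unital $C^*$-algebra by passing to the bidual, and it is jointly weak$^*$ lower semicontinuous.
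* **(S3)** For $\psi$ faithful and $h=h^*\in N$, the perturbed functional $\psi^h$, formally $e^{\log\psi+h}$, satisfies $S(\omega\|\psi^h)=S(\omega\|\psi)-\omega(h)$. If $c^{-1}\psi\le\chi\le c\psi$, then $\chi=\psi^h$ for some such $h$ [Ar].
* **(S4)** If $E:N\to N_0$ is a faithful normal conditional expectation and $\psi E=\psi$, then $S(\omega\|\psi)=S(\omega|_{N_0}\|\psi|_{N_0})+S(\omega\|\omega E)$.

**Lemma 2.1.** *Let $\psi$ be a faithful normal state and $\nu$ a faithful normal positive functional on $N$. Let $\mathcal F$ be a finite set of normal states with $S(\omega\|\nu)<\infty$. There are states $\chi_n=\nu^{h_n}$ with $\|\chi_n-\psi\|\to0$ and $S(\omega\|\chi_n)\to S(\omega\|\psi)$ for all $\omega\in\mathcal F$.*

*Proof.* Since $\nu^{1/2}N$ is dense in $L^2(N)$, there are positive functionals $\psi_m\to\psi$ in norm, each dominated by a multiple of $\nu$. Fix $\kappa>0$. By (S3), each $\psi_m+\kappa\nu$ has the form $\nu^h$.

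For $\omega\in\mathcal F$ and faithful $\chi$, write
$$S(\omega\|\chi)=\int_0^\infty F_\chi(t)\,dt,\qquad F_\chi(t)=\big(\omega^{1/2},(\Delta_{\chi,\omega}+t)^{-1}\omega^{1/2}\big)-\frac1{1+t}.$$
The operators $\Delta^{1/2}_{\psi_m+\kappa\nu,\omega}$ converge to $\Delta^{1/2}_{\psi+\kappa\nu,\omega}$ on the common core $N\omega^{1/2}$, hence in the strong resolvent sense. So $F_{\psi_m+\kappa\nu}\to F_{\psi+\kappa\nu}$ pointwise.

Moreover $F_{\psi_m+\kappa\nu}\le F_{\kappa\nu}$, and $F_{\kappa\nu}$ is integrable because $S(\omega\|\nu)<\infty$. Fatou's lemma gives
$$\limsup_m S(\omega\|\psi_m+\kappa\nu)\le S(\omega\|\psi+\kappa\nu)\le S(\omega\|\psi).$$
Let $\kappa\to0$ along a diagonal sequence and normalise. The opposite inequality follows from (S2). ∎

### 2.2 Operators that almost conserve the energy

Given faithful normal positive functionals $\nu_1,\nu_2$ on $N$, set
$$\sigma_t^{\nu_2,\nu_1}(x)=(D\nu_2:D\nu_1)_t\,\sigma^{\nu_1}_t(x).$$
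We say that $x$ is *smooth* from $\nu_1$ to $\nu_2$, and write $x:\nu_1\to\nu_2$, if
$$\partial x=i\tfrac{d}{dt}\sigma_t^{\nu_2,\nu_1}(x)\big|_{t=0}$$
exists $\sigma$-weakly. Formally $\partial x=K_2x-xK_1$, with $K_j=-\log\nu_j$.

The map $\partial$ is closed, obeys the Leibniz rule under composition, and satisfies $\partial(x^*)=-(\partial x)^*$. For $1:\nu\to\nu^h$ we have $\partial1=-h$.

If $u:\nu\to\nu$ is unitary, the cocycle of $\nu(u\cdot u^*)$ relative to $\nu$ is $u^*\sigma^\nu_t(u)$. Thus $\nu(u\cdot u^*)=\nu^{-u^*\partial u}$, and (S3) gives the entropy balance equation [PW, JP]
$$S\big(\omega(u^*\cdot u)\,\big\|\,\nu\big)=S(\omega\|\nu)+\omega(u^*\partial u).\tag{1}$$

**Lemma 2.2.** *Let $\chi_n$ and $\varphi$ be faithful normal states on $N$. Let $b_n\in N$ be contractions with $\|b_n\chi_n^{1/2}-\varphi^{1/2}b_n\|\to0$. There are contractions $x_n:\chi_n\to\varphi$ such that $y_n=(1-x_n^*x_n)^{1/2}$ is smooth from $\chi_n$ to $\chi_n$, and*
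$$\|\partial x_n\|+\|\partial y_n\|+\|(x_n-b_n)\chi_n^{1/2}\|\to0 .$$

*Proof.* Fix $\varepsilon\in(0,1)$ and put $r=1-\varepsilon$. Choose a centred Gaussian probability density $f$ with $\|f'\|_1\le\varepsilon\sqrt{1-r^2}$. Set
$$x_n=r\int f(t)\,\sigma_t^{\varphi,\chi_n}(b_n)\,dt .$$
Then $\|x_n\|\le r$ and $\|\partial x_n\|\le\varepsilon\sqrt{1-r^2}$. The power series of $\sqrt{1-z}$ shows that $y_n$ is smooth, with
$$\|\partial y_n\|\le\frac{\|\partial(x_n^*x_n)\|}{2\sqrt{1-r^2}}\le\varepsilon .$$

With $\hat f(s)=\int f(t)e^{ist}dt$, we have $x_n\chi_n^{1/2}=r\hat f(\log\Delta_{\varphi,\chi_n})b_n\chi_n^{1/2}$. There is a constant $C_\varepsilon$ with $|\hat f(s)-1|\le C_\varepsilon|e^{s/2}-1|$ for all $s$. Hence
$$\|(x_n-b_n)\chi_n^{1/2}\|\le\varepsilon+C_\varepsilon\|b_n\chi_n^{1/2}-\varphi^{1/2}b_n\|.$$
Now let $\varepsilon$ tend to zero slowly with $n$. ∎

### 2.3 Dilations and extreme channels

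From now on $M$ and $\varphi$ are as in Section 1.1. By [L18, Theorem 2.10], every channel has an essentially unique minimal dilation $(\rho,v)$. Minimality means that the range projections of the operators $\rho(x)v$, $x\in M$, have supremum $1$. The index of $\alpha$ is the minimal index $d^2=[M:\rho(M)]$. We call $\alpha$ *irreducible* if $\rho(M)'\cap M=\mathbb C$.

Let $L(\rho)$ be the set of faithful channels $\Psi$ with $\Psi\rho=\mathrm{id}$. The map $\Psi\mapsto\rho\Psi$ identifies $L(\rho)$ with the set of faithful normal conditional expectations onto $\rho(M)$.

We call $\alpha$ *extreme* if it is an extreme point of the set of unital completely positive maps $M\to B(L^2(M))$. By Arveson's theorem [Arv, Theorem 1.4.6], this holds if and only if $y\mapsto v^*yv$ is injective on the commutant $\rho(M)'\subset B(L^2(M))$. In particular, endomorphisms are extreme.

**Proposition 2.3.** *Let $\rho$ have finite index. The isometries $v$ for which $(\rho,v)$ is the minimal dilation of an extreme channel form a norm open and dense subset of the isometries of $M$.*

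*Proof.* For $b\in M$ put $J_b=\{y\in\rho(M)':b^*yb=0\}$. The condition on $v$ is $J_v=0$, which also implies minimality.

The inclusion $M'\subset\rho(M)'$ has finite index. So $\rho(M)'$ is a self-dual Hilbert $M'$-module, and the space $\mathcal E$ of its bounded $M'$-bimodule endomorphisms is finite dimensional. The weakly closed sub-bimodule $J_b$ is the range of a projection in $\mathcal E$. Therefore $J_b=0$ if and only if the linear map $\theta\mapsto b^*\theta(\cdot)b$ is injective on $\mathcal E$. This is an open condition on $b$.

For $b_t=v+t(1-v)$, $t\in\mathbb R$, this map is polynomial in $t$ and injective at $t=1$. It is thus injective for all but finitely many $t$. For small $t$, the isometry $v_t=b_t|b_t|^{-1}$ is close to $v$, and $J_{v_t}=J_{b_t}$. ∎

Extremality will be used through the following rigidity property.

**Lemma 2.4.** *Let $\alpha$ be extreme, and let $M\subset P$ be an inclusion with a faithful normal conditional expectation $E$. If $\hat\alpha:M\to P$ is unital and completely positive with $E\hat\alpha=\alpha$, then $\hat\alpha=\alpha$.*

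*Proof.* Let $\Omega=(\varphi E)^{1/2}$, and let $V:L^2(M)\to L^2(P)$ be the isometry $x\varphi^{1/2}\mapsto x\Omega$. Take $z\in P'$ with $0\le z\le1$, and put $z_0=V^*zV\in M'$. The two maps
$$x\mapsto V^*\hat\alpha(x)zV+\alpha(x)(1-z_0),\qquad x\mapsto V^*\hat\alpha(x)(1-z)V+\alpha(x)z_0$$
are unital and completely positive, and their average is $\alpha$. So both equal $\alpha$.

It follows that $V^*(\hat\alpha(x)-\alpha(x))zV=0$. Hence $(\Omega,z(\hat\alpha(x)-\alpha(x))\Omega)=0$ for all $z\in P'$. Since $\Omega$ is cyclic for $P'$ and separating for $P$, the lemma follows. ∎

### 2.4 Weakly inner channels

A completely positive map on $M$ is *inner* if it is a finite sum $\sum_ja_j^*\cdot a_j$ with $a_j\in M$. It is *weakly inner* if it is a pointwise $\sigma$-weak limit of inner maps. A channel is weakly inner if and only if its bimodule is weakly contained in $L^2(M)$. In particular, every channel on an injective factor is weakly inner; see [AH].

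Let $\mathcal R$ be the injective factor of type $III_1$ with separable predual. By [H16, Lemma 4.3], it has a faithful normal state $\gamma$ with the following property. For every integer $q\ge1$ there are isometries $w_{q,1},\dots,w_{q,q}\in\mathcal R$ with
$$\sum_lw_{q,l}w_{q,l}^*=1,\qquad\sigma^\gamma_t(w_{q,l})=q^{-it}w_{q,l}.\tag{2}$$
We identify $M$ with $M\otimes1\subset M\bar\otimes\mathcal R$, and we write $\tilde\omega=\omega\otimes\gamma$.

**Theorem 2.5.** *Let $\alpha$ be a weakly inner channel with minimal dilation $(\rho,v)$. Let $\Psi\in L(\rho)$ and $\psi=\varphi\Psi$. There are contractions $b_n\in M\bar\otimes\mathcal R$ such that*
$$\|b_n\tilde\psi^{1/2}-\tilde\varphi^{1/2}b_n\|\to0$$
*and, in the strong topology, $b_n^*b_n\to1$ and $ab_n-b_n\rho(a)\to0$ for all $a\in M$.*

The proof is given in the Appendix.

## 3 The cost of a quantum channel

A *reservoir* is a von Neumann algebra $R$ with a faithful normal state $\gamma_R$. The free dynamics of system and reservoir is $\sigma^{\varphi\otimes\gamma_R}_{-t/\beta}$.

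A *process* consists of a reservoir and a unitary $u\in M\bar\otimes R$ that is smooth from $\varphi\otimes\gamma_R$ to itself. Its effect on the system and its mean work are
$$\alpha_u(x)=(\mathrm{id}\otimes\gamma_R)(u^*xu),\qquad W(u,\omega)=kT\,(\omega\otimes\gamma_R)(u^*\partial u).$$
If the free dynamics has a Hamiltonian $H$, then $W$ is the expectation of $u^*Hu-H$.

The processes we construct are products of exponentials $e^{ia}$, with $a$ smooth and selfadjoint. These are interaction picture propagators of bounded perturbations that are switched on and off.

A *protocol* for $\alpha$ is a net of processes $u_i$, with possibly varying reservoirs, such that $\alpha_{u_i}(x)\to\alpha(x)$ $\sigma$-weakly for every $x\in M$. Each $\alpha_u$ is a possibly infinite sum of inner maps. So a channel that admits a protocol is weakly inner.

For $\Psi\in L(\rho)$ and an input $\omega$, put
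$$W_\Psi(\omega)=kT\big(S(\omega_v\|\varphi\Psi)-S(\omega\|\varphi)\big)\in(-\infty,+\infty].$$

### 3.1 Lower bound for the work

**Theorem 3.1.** *Let $\alpha$ be an extreme channel and $(u_i)$ a protocol for $\alpha$. Let $\mathcal U$ be an ultrafilter on the index set that contains all tails. Then either $\lim_{\mathcal U}W(u_i,\omega)=+\infty$ for every input $\omega$, or there is $\Psi\in L(\rho)$ such that*
$$\lim_{\mathcal U}W(u_i,\omega)\ge W_\Psi(\omega)\quad\text{for every input }\omega .$$

*Proof.* Let $(R_i,\gamma_i)$ be the reservoirs, and let $\mathfrak A$ be the $C^*$-algebra of bounded families $z_i\in M\bar\otimes R_i$. It contains $M$, as the constant families, and the unitary $u=(u_i)$. The formula
$$E(z)=\lim_{\mathcal U}\,(\mathrm{id}\otimes\gamma_i)(z_i)$$
defines a conditional expectation $\mathfrak A\to M$. We also write $E$ for its normal extension $\mathfrak A^{**}\to M$. Put $\hat\omega=\omega E(u^*\cdot u)$. By (1), (S1) and (S2),
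$$\beta\lim_{\mathcal U}W(u_i,\omega)+S(\omega\|\varphi)\ge S(\hat\omega\|\varphi E).\tag{3}$$

Let $p\in\mathfrak A^{**}$ be the support of $E$. Since $E$ is an $M$-bimodule map, $p$ commutes with $M$. The map $E$ is faithful on $P=p\mathfrak A^{**}p$.

The embedding $x\mapsto xp$ of $M$ in $P$ is normal. Indeed, if $x_j\uparrow x$, then $xp-\sup_jx_jp$ is positive and is annihilated by $E$. We can therefore apply Lemma 2.4 to $\hat\alpha(x)=pu^*xup$, and we obtain
$$pu^*xup=\alpha(x)p,\qquad x\in M.\tag{4}$$

Represent $\mathfrak A^{**}$ faithfully and normally on a Hilbert space $\mathcal K$. By minimality, the vectors $\rho(x)v\zeta$, with $x\in M$ and $\zeta\in p\mathcal K$, are total in $p\mathcal K$. By (4), the formula
$$s\,\rho(x)v\zeta=xu\zeta$$
defines a partial isometry $s$ with $s^*s=p$. It commutes with the commutant of $\mathfrak A^{**}$, so it belongs to $\mathfrak A^{**}$. By construction,
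$$xs=s\rho(x),\qquad up=sv .$$

The map $j(y)=sys^*$ is a normal homomorphism of $M$ into $\mathfrak A^{**}$, not necessarily unital. From $up=sv$ we get $\hat\omega j=\omega_v$.

The normal completely positive map $\Psi_0=Ej$ does not depend on $\omega$, and it satisfies
$$\Psi_0(\rho(x)y\rho(x'))=x\Psi_0(y)x' .$$
Hence $\Psi_0(1)$ is a scalar $c\in[0,1]$, and the support $e$ of $\Psi_0$ commutes with $\rho(M)$. Restricting to the subalgebra $j(M)+\mathbb C(1-ss^*)$, and using $\hat\omega(1-ss^*)=0$, we find
$$S(\hat\omega\|\varphi E)\ge S(\omega_v\|\varphi\Psi_0).\tag{5}$$

Suppose the limiting work is finite for some input. By (3) and (5), $e$ dominates the support $vv^*$ of $\omega_v$. Minimality then forces $e=1$. Thus $c>0$ and $\Psi=c^{-1}\Psi_0$ belongs to $L(\rho)$. Since $\varphi\Psi_0\le\varphi\Psi$, inequalities (3) and (5) prove the theorem. ∎

### 3.2 Saturation

The converse does not require extremality.

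**Theorem 3.2.** *Let $\alpha$ be a weakly inner channel and $\Psi\in L(\rho)$. Let $(R_0,\gamma_0)$ be any reservoir with $R_0$ an injective factor of type $III_1$ with separable predual. There is a protocol $(u_i)$ for $\alpha$, using only this reservoir, such that*
$$\lim_iW(u_i,\omega)=W_\Psi(\omega)\quad\text{for every input }\omega .$$

*Proof.* Protocols are nets. So it suffices to fix a finite set $\mathcal F$ of inputs, and to find processes that approximate $\alpha$ pointwise $\sigma$-weakly and approximate $W_\Psi$ on $\mathcal F$. Put $\psi=\varphi\Psi$ and $N=M\bar\otimes\mathcal R$, which is a factor of type $III_1$.

*Step 1: the isometry $v$.* Choose an isometry $v'\in N$ with $v'v'^*=1-vv^*$; if $v$ is unitary, take $v'=0$. Set
$$\nu=\tilde\varphi(v^*\cdot v)+\tilde\varphi(v'^*\cdot v').$$
Then $\nu$ is faithful, $v$ and $v'$ are fixed by $\sigma^{\nu,\tilde\varphi}$, and $S(\tilde\omega_v\|\nu)=S(\omega\|\varphi)<\infty$.

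Lemma 2.1 gives states $\chi_n=\nu^{h_n}\to\tilde\psi$ with $S(\tilde\omega_v\|\chi_n)\to S(\omega_v\|\psi)$ for $\omega\in\mathcal F$. We regard $v$ and $v'$ as smooth from $\tilde\varphi$ to $\chi_n$, so that $\partial v=-h_nv$ and $\partial v'=-h_nv'$. By (S3),
$$\tilde\omega(v^*\partial v)=S(\tilde\omega_v\|\chi_n)-S(\omega\|\varphi)\longrightarrow\beta W_\Psi(\omega),\qquad\omega\in\mathcal F.\tag{6}$$

*Step 2: the endomorphism $\rho$.* Take $b_n$ as in Theorem 2.5. Then $\|b_n\chi_n^{1/2}-\tilde\varphi^{1/2}b_n\|\to0$. Lemma 2.2 gives $x_n:\chi_n\to\tilde\varphi$ and $y_n=(1-x_n^*x_n)^{1/2}$, with $x_n-b_n\to0$ strongly. Consequently,
$$\|\partial x_n\|+\|\partial y_n\|\to0,\qquad y_n\to0\ \text{strongly},\qquad x_n^*ax_n\to\rho(a)\ \text{weakly}\quad(a\in M).\tag{7}$$

The operator $y_n$ describes failure. Its probability need not be small compared with $\|h_n\|^{-1}$, so we must also control the cost of this branch.

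Fix $n$. By the Connes–Størmer theorem [CS], there are unitaries $b\in N$ with $\|b\chi_n^{1/2}-\tilde\varphi^{1/2}b\|$ arbitrarily small. Apply Lemma 2.2 to a sequence of these. We get contractions $x':\chi_n\to\tilde\varphi$ such that $y'=(1-x'^*x')^{1/2}$ tends to zero strongly and $\|\partial x'\|+\|\partial y'\|\to0$. Choose $x_n',y_n'$ among them with
$$\|\partial x_n'\|+\|\partial y_n'\|\le\frac1n,\qquad(1+\|h_n\|)\,\tilde\omega_v(y_ny_n'^2y_n)^{1/2}\le\frac1n\quad(\omega\in\mathcal F).\tag{8}$$

Suppressing the index $n$, define four operators from $\chi_n$ to $\tilde\varphi$:
$$Z_0=x,\qquad Z_1=x'y,\qquad Z_2=v^*y'y,\qquad Z_3=v'^*y'y .$$
Then $\sum_jZ_j^*Z_j=1$ and $\sum_{j\ge1}Z_j^*Z_j=y^2$.

The norms $\|\partial Z_0\|$ and $\|\partial Z_1\|$ tend to zero. For $j=2,3$, the Schwarz inequality gives
$$|\tilde\omega_v(Z_j^*\partial Z_j)|\le\tilde\omega_v(yy'^2y)^{1/2}\big(\|h_n\|+\|\partial y'\|+\|\partial y\|\big).$$
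By (8), therefore,
$$\sum_j\tilde\omega_v(Z_j^*\partial Z_j)\to0,\qquad\omega\in\mathcal F.\tag{9}$$

*Step 3: erasing the label $j$.* Take a second copy of $(\mathcal R,\gamma)$. For $q\ge4$ put
$$\tau_0=\sum_{l\le q-3}w_{q,l}\,w_{q-3,l}^*,\qquad\tau_j=w_{q,\,q-3+j}\quad(j=1,2,3).$$
These are isometries with orthogonal ranges. By (2), $\partial\tau_0=\log\frac q{q-3}\,\tau_0$, and $\partial\tau_j=(\log q)\,\tau_j$ for $j\ge1$.

The operator $X=\sum_jZ_jv\otimes\tau_j$ is an isometry, smooth from $\tilde\varphi\otimes\gamma$ to itself. The Leibniz rule gives
$$(\tilde\omega\otimes\gamma)(X^*\partial X)=\tilde\omega(v^*\partial v)+\sum_j\tilde\omega_v(Z_j^*\partial Z_j)+\tilde\omega_v(x^*x)\log\frac q{q-3}+\tilde\omega_v(y^2)\log q .$$

Let $q=q_n\to\infty$ so slowly that $\tilde\omega_v(y_n^2)\log q_n\to0$ on $\mathcal F$. By (6) and (9), the right side tends to $\beta W_\Psi(\omega)$. By (7), we also have $X^*aX=\sum_jv^*Z_j^*aZ_jv\to\alpha(a)$ weakly, for $a\in M$.

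*Step 4: from an isometry to a unitary.* Fix $X$. Add to the reservoir a two-level system with state proportional to $\mathrm{diag}(1,e^{-L})$, and set
$$u=\begin{pmatrix}X&1-XX^*\\0&X^*\end{pmatrix}=\begin{pmatrix}1-XX^*&X\\X^*&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
This is a product of two smooth selfadjoint unitaries. So $u=e^{ia_1}e^{ia_2}$, with $a_1,a_2$ smooth and selfadjoint.

The $(1,1)$ entries of $u^*au$ and $u^*\partial u$ are $X^*aX$ and $X^*\partial X$. Their $(2,2)$ entries are $O(1)$ and $O(L)$ respectively, and carry weight at most $e^{-L}$. As $L\to\infty$, the channel and the work of $u$ thus converge to those of $X$.

*Step 5: changing the reservoir.* The reservoir $(R_1,\gamma_1)$ used so far has $R_1=\mathcal R\bar\otimes\mathcal R\otimes\mathrm{Mat}_2(\mathbb C)$. By the uniqueness of the injective $III_1$ factor (see [H16]), $R_1\cong R_0$. By [CS], there are states $\gamma^{(m)}\to\gamma_1$ in norm such that $(R_1,\gamma^{(m)})\cong(R_0,\gamma_0)$.

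Let $\sigma^{(m)}$ and $\sigma$ be the modular groups of $\varphi\otimes\gamma^{(m)}$ and $\varphi\otimes\gamma_1$, with generators $\delta_m$ and $\delta$. The strong resolvent convergence used in Lemma 2.1 shows that $\sigma_t^{(m)}(z)\to\sigma_t(z)$ strongly, for every $z$ and $t$.

For $a=a_1,a_2$, set
$$a^{(m)}=\int_0^\infty e^{-t}\sigma^{(m)}_t(a-\delta a)\,dt .$$
These operators are selfadjoint. Moreover $a^{(m)}\to a$ and $\delta_ma^{(m)}=a^{(m)}-a+\delta a\to\delta a$, boundedly and strongly.

Put $u_m=e^{ia_1^{(m)}}e^{ia_2^{(m)}}$. By Duhamel's formula $\delta(e^{ia})=i\int_0^1e^{ita}(\delta a)e^{i(1-t)a}dt$, we have $u_m\to u$ and $\delta_mu_m\to\delta u$, boundedly and strongly. So the channel and the work of $u_m$, with reservoir $(R_1,\gamma^{(m)})$, converge to those of $u$. ∎

Let $W_{\min}(\alpha,\omega)$ be the infimum of $\liminf_iW(u_i,\omega)$ over all protocols for $\alpha$. Theorems 3.1 and 3.2 combine as follows.

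**Corollary 3.3.** *If $\alpha$ is weakly inner and extreme, then for every input $\omega$*
$$W_{\min}(\alpha,\omega)=\inf_{\Psi\in L(\rho)}W_\Psi(\omega).$$
*In particular, the work is infinite if there is no faithful normal conditional expectation onto $\rho(M)$.*

### 3.3 Dissipation and heat

Consider first an endomorphism $\rho$. Let $\mathcal D$ be the set of inputs with $S(\omega\rho\|\varphi)<\infty$. On such an input, the system gains the free energy
$$\Delta F(\omega)=kT\big(S(\omega\rho\|\varphi)-S(\omega\|\varphi)\big).$$
Work in excess of $\Delta F$ is dissipated. The set $\mathcal D$ is norm dense in the normal states if, for example, $\varphi\rho$ is dominated by a multiple of $\varphi$.

**Theorem 3.4.** *Let $\rho$ be a weakly inner endomorphism for which $\mathcal D$ is norm dense in the normal states. Then*
$$\inf_{\text{protocols}}\ \sup_{\omega\in\mathcal D}\ \limsup_i\big(W(u_i,\omega)-\Delta F(\omega)\big)=kT\log\,[M:\rho(M)] .$$
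*So $\rho$ can be performed with bounded dissipation exactly when it has finite index. If $\rho$ is not surjective, the left side is at least $kT\log2$.*

*Proof.* Let $\Psi\in L(\rho)$ and $E=\rho\Psi$. By (S4), $W_\Psi(\omega)-\Delta F(\omega)=kT\,S(\omega\|\omega E)$. By Theorems 3.1 and 3.2, the left side is therefore $kT\inf_EC_E$, where
$$C_E=\sup_{\omega\in\mathcal D}S(\omega\|\omega E).$$
By (S2), this supremum may be taken over all normal states.

We recall why $C_E=\log\operatorname{Ind}E$; compare [PP, GJL]. For infinite factors, $(\operatorname{Ind}E)^{-1}$ is the largest $\lambda$ such that $E(x)\ge\lambda x$ for all $x\ge0$ [L89]. From $\omega E\ge\lambda\omega$ we get $C_E\le\log\operatorname{Ind}E$.

Conversely, let $e\ne0$ be a projection, and choose $\omega$ with $\omega(e)=1$. Then $C_E\ge-\log\omega E(e)$, so $\|E(e)\|\ge e^{-C_E}$. By the spectral theorem, $\|E(x)\|\ge e^{-C_E}\|x\|$ for all $x\ge0$. Apply this to $(E(x)+\varepsilon)^{-1/2}x(E(x)+\varepsilon)^{-1/2}$ and let $\varepsilon\to0$. We obtain $E(x)\ge e^{-C_E}x$, as required.

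The last assertion follows from Jones' theorem. ∎

Now let $\alpha$ be a channel of finite index $d^2$. Let $\Phi\in L(\rho)$ correspond to the minimal expectation. To speak of heat, we need the energy of the system in the sector $\rho$.

We use Longo's physical Hamiltonian on the bimodule ${}_\rho L^2(M)$, with the equilibrium state $\varphi$ on the left and the input $\omega$ on the right [L18, Section 2.1]. It is given by
$$\beta H=-\log\Delta_{\varphi\Phi,\omega}-\log d .$$
Take its mean in the cyclic vector $v\omega^{1/2}$, and subtract the same quantity for the identity channel. This gives the energy change
$$\Delta U(\omega)=kT\big(S(\omega_v\|\varphi\Phi)-S(\omega\|\varphi)-\log d\big).\tag{10}$$
For a type $I$ factor with Hamiltonian $H_0$ and finite mean energies, this is $\omega(\alpha(H_0))-\omega(H_0)$.

When $\Delta U(\omega)$ is finite, the *heat* of a protocol is given by the first law, as $\liminf_iW(u_i,\omega)-\Delta U(\omega)$. It counts both the energy left in the reservoir and the energy that escapes to infinity within $M$. Let $Q_{\min}(\alpha,\omega)$ be its infimum over protocols.

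The algebra $A=\rho(M)'\cap M$ is finite dimensional. Choose minimal projections $p_1,\dots,p_m\in A$, with sum $1$, that diagonalise the density of $\omega_v|_A$. Let $\lambda_j=\omega_v(p_j)$, and let $d_j$ be the dimension of the irreducible subsector of $\rho$ given by $p_j$.

**Theorem 3.5.** *Let $\alpha$ be a weakly inner channel of finite index $d^2$, and consider inputs $\omega$ with $\Delta U(\omega)<\infty$.*

*(a) There is one protocol whose heat is $kT\log d$ on all these inputs.*

*(b) If $\alpha$ is extreme, then*
$$Q_{\min}(\alpha,\omega)=kT\sum_j\lambda_j\log\frac{d_j}{\lambda_j},$$
*and the infimum is attained.*

*(c) If $\alpha$ is extreme and irreducible, then $Q_{\min}(\alpha,\omega)=kT\log d$. So $Q_{\min}$ is either $kT\log(2\cos\frac\pi n)$ for some integer $n\ge3$, or at least $kT\log2$.*

*Proof.* Part (a) is Theorem 3.2 with $\Psi=\Phi$.

For (b), we use standard properties of the minimal expectation [Hi, L89]. The algebra $A$ lies in the centraliser of $\varphi\Phi$. The functional $\operatorname{Tr}_\rho=d\,\Phi|_A$ is a trace, with $\operatorname{Tr}_\rho(p_j)=d_j$. The elements of $L(\rho)$ are the maps
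$$\Psi=d\,\Phi(D^{1/2}\cdot D^{1/2}),$$
where $D\in A$ is positive and invertible with $\operatorname{Tr}_\rho D=1$.

For such a map, $\varphi\Psi=(\varphi\Phi)^{\log(dD)}$. So (S3) and (10) give
$$W_\Psi(\omega)-\Delta U(\omega)=-kT\,\omega_v(\log D).$$

By minimality, $\omega_v$ is faithful on $A$. Its density for $\operatorname{Tr}_\rho$ is $D_\omega=\sum_j(\lambda_j/d_j)p_j$. Positivity of the relative entropy on $A$ shows that $-\omega_v(\log D)$ is least at $D=D_\omega$. Now apply Corollary 3.3 and Theorem 3.2.

Part (c) is the case $m=1$, combined with Jones' theorem. ∎

### 3.4 Two examples

**Half of Landauer's bound is attained.** Let $M$ be the injective factor generated by the Cuntz algebra $\mathcal O_2=C^*(S_1,S_2)$ in its unique KMS state $\varphi$, so that $\sigma^\varphi_t(S_j)=2^{-it}S_j$. Consider Izumi's endomorphism [Iz]
$$\rho(S_1)=\frac{S_1+S_2}{\sqrt2},\qquad\rho(S_2)=\frac{S_1-S_2}{\sqrt2}\,(S_1S_1^*-S_2S_2^*).$$
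It commutes with $\sigma^\varphi$. Hence it preserves $\varphi$ and extends to $M$, and by Takesaki's theorem there is a $\varphi$-preserving expectation onto $\rho(M)$.

On the generators one checks that
$$\rho^2(x)=S_1xS_1^*+S_2\theta(x)S_2^*,$$
where $\theta$ exchanges $S_1$ and $S_2$. So $d=\sqrt2$, and $\rho$ is irreducible. The expectation is then unique, and $\varphi\Phi=\varphi$.

On every input we obtain
$$W_{\min}=0,\qquad\Delta U=-\tfrac12kT\log2,\qquad Q_{\min}=\tfrac12kT\log2 .$$
The value of $\Delta U$ agrees with elementary bookkeeping. The component of $\rho^2$ in the identity sector acts on vectors by $S_1^*$, which removes one energy quantum $kT\log2$.

**Extremality is needed.** Let $z$ be a non-scalar selfadjoint unitary in the centraliser of $\varphi$, and put $\alpha(x)=\frac12(x+zxz)$. Here $\rho=\mathrm{id}\oplus\mathrm{id}$ and $d=2$. The isometry $v$ satisfies $\sigma_t^{\varphi\Phi,\varphi}(v)=2^{-it}v$, so $\Delta U=0$.

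The unitary $\mathrm{diag}(1,z)$, with a tracial two-level reservoir, performs $\alpha$ with no work and hence no heat. The expression in Theorem 3.5(b) is strictly positive. So neither it nor $kT\log d$ is a lower bound on the heat of arbitrary channels.

## 4 Appendix. Proof of Theorem 2.5

We use the following theorem of Haagerup ([H89, Theorem 2.3]; see also [H16, Theorem 2.8]).

> For every $m$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$ be unit vectors in a normal Hilbert bimodule over a von Neumann algebra $P$. Suppose there are $C_l\in P$ with $\sum_lC_l^*C_l=\sum_lC_lC_l^*=1$ and $\sum_l\|C_l\xi_k-\eta_kC_l\|^2<\delta$ for all $k$. Then there is a unitary $U\in P$ with $\|U\xi_k-\eta_kU\|<\varepsilon$ for all $k$.

Put $\xi=\psi^{1/2}$, $\eta=\varphi^{1/2}$ and $\sigma=\sigma^{\varphi,\psi}$. We have $\psi\rho=\varphi$, and $\sigma_t^\psi\rho=\rho\sigma_t^\varphi$ by Takesaki's theorem. Let $g(t)=\min(1,t^{-1/2})$ for $t\ge0$.

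*Step 1: inner approximations of $\rho$.* If $b=\sum_k\rho(x_k)vy_k$, then
$$b^*\rho(x)b=\sum_{k,l}y_k^*\,\alpha(x_k^*xx_l)\,y_l .$$
Replacing $\alpha$ by an inner map on the right side produces an inner map. So $b^*\rho(\cdot)b$ is weakly inner. By minimality, these operators $b$ form a $\sigma$-strongly dense right ideal of $M$. Hence $\rho$ is weakly inner.

By convexity, there is a net of inner maps $\theta=\sum_ja_j^*\cdot a_j$ converging to $\rho$, such that $G=\theta(1)\to1$ $\sigma$-strongly. For every $\zeta\in L^2(M)$,
$$\sum_j\|a_j(1-g(G))\zeta\|^2\le\|(G-1)\zeta\|^2\to0 .$$
We may thus replace $a_j$ by $a_jg(G)$, and assume $\theta(1)\le1$.

Using convexity again, and the separability of $M_*$, we obtain a sequence of inner maps with
$$\theta_n(1)\le1,\qquad\|\mu\theta_n-\mu\rho\|\to0\quad\text{for all }\mu\in M_* .\tag{11}$$

*Step 2: sharp energies.* Given $\varepsilon>0$, choose a Schwartz function $f$ with $\operatorname{supp}\hat f\subset[-\varepsilon,\varepsilon]$ and $2\pi\int|f|^2=1$. For $a\in M$ put
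$$a(s)=\int f(t)e^{-ist}\sigma_t(a)\,dt .$$
This is norm continuous in $s$, and has $\sigma$-spectrum in $[s-\varepsilon,s+\varepsilon]$.

If $\theta_n=\sum_ja_j^*\cdot a_j$, Plancherel's theorem gives
$$\sum_j\int a_j(s)^*x\,a_j(s)\,ds=2\pi\int|f(t)|^2\,\sigma^\psi_t\theta_n\sigma^\varphi_{-t}(x)\,dt .$$
Since $\sigma_t^\psi\rho\sigma^\varphi_{-t}=\rho$, these maps again satisfy (11), by dominated convergence.

Restrict $s$ to a large compact interval, and approximate the integral by Riemann sums at points with $e^s\in\mathbb Q$. Then multiply by a constant slightly below $1$, to keep the value at $1$ bounded by $1$.

By a diagonal choice, we may now assume that (11) holds with $\theta_n=\sum_ja_j^*\cdot a_j$, where $a_j$ has $\sigma$-spectrum in $[s_j-\frac1n,s_j+\frac1n]$ and $e^{s_j}\in\mathbb Q$. We suppress the dependence of $a_j$ and $s_j$ on $n$. Since $\eta a_j=\Delta_{\varphi,\psi}^{1/2}a_j\xi$, we have
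$$\sum_j\|e^{-s_j/2}\eta a_j-a_j\xi\|^2\le(e^{1/(2n)}-1)^2\to0.\tag{12}$$

*Step 3: the reversed sum.* Put $B=\sum_je^{-s_j}a_ja_j^*$. We claim that
$$\varphi(|B-1|)\to0.\tag{13}$$
By (12) and (11), uniformly for $z$ in the unit ball of $M$,
$$(\eta,z\eta B)=\sum_je^{-s_j}(\eta a_j,z\eta a_j)=\psi\theta_n(z)+o(1)=\varphi(z)+o(1).$$
So the functional $\mu_n(z)=(\eta,z\eta(B-1))$ tends to zero in norm.

The $\sigma^\varphi$-spectrum of $B-1$ lies in $[-2,2]$. Fix $f_0\in L^1(\mathbb R)$ with $\hat f_0(s)=e^{-s/2}$ on that interval. Then $(B-1)\eta=\int f_0(t)\Delta_\varphi^{it}\big(\eta(B-1)\big)\,dt$, and hence
$$\varphi(z(B-1))=\int f_0(t)\,\mu_n(\sigma^\varphi_{-t}(z))\,dt .$$
Taking $z=\operatorname{sign}(B-1)$ proves (13).

*Step 4: truncation.* Put $a_j'=g(B)a_j$ and $r=1-g(B)$. Both $r^2$ and $rBr$ are bounded by $|B-1|$. By (13), $r\to0$ strongly and $\varphi(rBr)\to0$.

Let $u\in M$ be unitary. Consider the following five families of vectors, indexed by $j$:
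$$a_j'\rho(u)\xi,\qquad a_j\rho(u)\xi,\qquad ua_j\xi,\qquad e^{-s_j/2}u\eta a_j,\qquad e^{-s_j/2}u\eta a_j' .$$
The squared $\ell^2$-distance between consecutive families tends to zero:

* The first distance is $\mu\theta_n(r^2)$, where $\mu$ is the vector state of $\rho(u)\xi$. By (11) it equals $\varphi(u^*r^2u)+o(1)$.
* The second is at most $2-2\operatorname{Re}\psi(\theta_n(u^*)\rho(u))$, which tends to zero by (11).
* The third is the sum in (12).
* The fourth is $\varphi(rBr)$.

The middle family has squared norm $\psi\theta_n(1)\to1$. So the first and last families are asymptotically equal, and their norms tend to $1$.

*Step 5: balancing the energy.* Write $e^{-s_j}=p/q$ with positive integers $p,q$. Consider the $pq$ operators $c=q^{-1/2}w_{q,k}w_{p,l}^*$ in $\mathcal R$. By (2),
$$\sum_cc^*c=1,\qquad\sum_ccc^*=e^{-s_j},\qquad\gamma^{1/2}c=e^{-s_j/2}c\gamma^{1/2}.$$

Let $(C_l)$ list all the operators $a_j'\otimes c\in N=M\bar\otimes\mathcal R$, as $j$ and $c$ vary. Then
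$$\sum_lC_l^*C_l=\theta_n(g(B)^2)\le1,\qquad\sum_lC_lC_l^*=g(B)Bg(B)\le1 .$$
Put $\xi_u=\rho(u)\tilde\psi^{1/2}$ and $\eta_u=u\tilde\varphi^{1/2}$. Step 4 says that, for every unitary $u\in M$,
$$\sum_l\|C_l\xi_u-\eta_uC_l\|^2\to0,\qquad\sum_l\|C_l\xi_u\|^2\to1,\qquad\sum_l\|\eta_uC_l\|^2\to1.\tag{14}$$

*Step 6: conclusion.* In $P=N\otimes\mathrm{Mat}_2(\mathbb C)$, take the family consisting of
$$C_l\otimes e_{11},\qquad C_l^*\otimes e_{22},\qquad\Big(1-\sum_lC_l^*C_l\Big)^{1/2}\!\otimes e_{21},\qquad\Big(1-\sum_lC_lC_l^*\Big)^{1/2}\!\otimes e_{12}.$$
It satisfies both normalisations in Haagerup's theorem exactly.

Fix finitely many unitaries $u$, including $1$, and fix $\varepsilon>0$. By (14), for large $n$ the theorem applies to the vectors $\xi_u\otimes e_{11}$ and $\eta_u\otimes e_{11}$ of $L^2(P)$. Let $b$ be the $(1,1)$ entry of the resulting unitary $U$.

The $(1,1)$ and $(2,1)$ entries of Haagerup's estimate give $\|b\xi_u-\eta_ub\|<\varepsilon$ and $\|U_{21}\xi_1\|<\varepsilon$. The second of these implies $\|b\xi_1\|^2>1-\varepsilon^2$.

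Let the finite set exhaust a strongly dense sequence of unitaries, and let $\varepsilon\to0$. We obtain contractions $b_n$ with $\|b_n\xi_1\|\to1$ and $\|b_n\xi_u-\eta_ub_n\|\to0$. By density, the latter holds for every unitary $u\in M$.

The case $u=1$ is the first assertion of the theorem. Combining it with the general case gives $\|(ub_n-b_n\rho(u))\xi_1\|\to0$. Since $\xi_1$ is separating for $N$, and the unitaries span $M$, the remaining assertions follow. ∎

## 5 Final comments

The statements on work and dissipation, from Theorem 3.1 to Theorem 3.4, do not involve an energy in the sector $\rho$. The statement on heat does. Shifting the physical Hamiltonian by a chemical potential shifts $W-\Delta U$ by a constant, the chemical work, and (10) corresponds to zero chemical potential.

For a localised charge in a Rindler wedge, Longo's Hamiltonian is the generator of the boosts in the charged representation, up to the acceleration factor [L97]. Suppose the wedge algebra is injective and the energy change is finite. Then Theorem 3.5 says that the least heat released in creating an irreducible charge of statistical dimension $d$ is $kT\log d$, with $T$ the Unruh temperature.

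## 6 Outlook

For channels that are not extreme, Theorem 3.2 gives an upper bound on the work, and the second example of Section 3.4 shows that it can be strict. We have not determined the exact cost in that case. We have also not treated algebras with non-trivial centre, nor estimated the duration of nearly optimal processes.
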